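\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title[An optimal closed-form sampler for MED]{An Optimal Closed-Form Sampler for the Multivariate Expectile-Based Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate expectile-based distribution is an asymmetric relative of the Gaussian, introduced in \cite{arbel}. Power \cite{power} gave a rejection sampler for it with acceptance probability at least $1-e^{-1}$. We show that neither rejection nor any auxiliary random choice is needed. For each dimension $d\geq2$ and asymmetry $0\leq\rho<1$, we construct an algebraic bijection of $\R^{d}$ which turns one standard Gaussian vector into an exact draw, at the cost of two square roots and $O(d)$ arithmetic operations. The map has a closed-form inverse and is analytic in $\rho$. In whitened coordinates its Lipschitz constant is exactly $(1-\rho)^{-1/2}$. No Lipschitz sampler with Gaussian input has a smaller constant or uses fewer variates. The same map removes the Bernoulli draw from the recent sampler of Sablica and Hornik \cite{sh} for the Poisson kernel on the sphere.
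\end{abstract}

\maketitle

\section{The MED sampling problem}

Fix $d\geq2$, a location $\mu\in\R^{d}$, a symmetric positive-definite matrix $\Sigma$, a direction $\nu$ with $\nu^{\top}\Sigma^{-1}\nu=1$, and an asymmetry $0\leq\rho<1$. Write $e_{1}$ for the first coordinate vector. Take a matrix $A$ with
\begin{equation}\label{eq:A}
AA^{\top}=\Sigma,\qquad Ae_{1}=\nu.
\end{equation}
If $A_{0}A_{0}^{\top}=\Sigma$, one may multiply $A_{0}$ on the right by a reflection sending $e_{1}$ to the unit vector $A_{0}^{-1}\nu$.

The multivariate expectile-based distribution $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$ of Arbel et al.\ \cite{arbel} is the law of $X=\mu+AY$, where $Y$ has the \emph{standardised} density
\[
f(y)=\frac{C_{d}(\rho)}{(2\pi)^{d/2}}\,e^{-\Lambda(y)},\qquad\Lambda(y)=\frac{1}{2}\nm{y}\left(\nm{y}+\rho y_{1}\right),
\]
with
\[
C_{d}(\rho)=\sqrt{1-\rho^{2}}\left(\frac{1+\sqrt{1-\rho^{2}}}{2}\right)^{(d-2)/2}.
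\]
Our task is to draw $Y$ exactly. As usual, we assume exact real arithmetic and a supply of standard Gaussian variates. The density of $\mathcal{N}(0,I_{d})$ is denoted by $\phi_{d}$.

It is convenient to halve the hyperbolic parameter $\psi_{0}=\tanh^{-1}\rho$ of \cite{power}. Put $c=\cosh(\psi_{0}/2)$ and $s=\sinh(\psi_{0}/2)$, together with $\sigma=\sqrt{c^{2}+s^{2}}$, $\beta=s/c$ and $L=c+s$. These constants are algebraic in $\rho$:
\begin{equation}\label{eq:const}
\sigma=(1-\rho^{2})^{-1/4},\qquad c=\sqrt{\frac{1+\sigma^{2}}{2}},\qquad s=\frac{\rho\sigma^{2}}{2c}.
\end{equation}
We shall use the identities
\[
c^{2}-s^{2}=1,\qquad L^{2}=\frac{1+\beta}{1-\beta},\qquad\sigma L=\frac{1}{\sqrt{1-\rho}},\qquad C_{d}(\rho)=\frac{c^{d-2}}{\sigma^{d}}.
\]

\section{The existing samplers}

Arbel et al.\ \cite{arbel} use rejection from a Gaussian proposal. Their acceptance probability is $(1-\rho)^{d/2}/C_{d}(\rho)$, which vanishes as $\rho\uparrow1$ and, for $\rho>0$, as $d\to\infty$. Power \cite[Proposition 1]{power} separates the radius from the direction $\Theta=Y/\nm{Y}$. The direction has density proportional to $(1+\rho\Theta_{1})^{-d/2}$, and given the direction, $\nm{Y}^{2}/2$ is Gamma with shape $d/2$ and rate $1+\rho\Theta_{1}$. He applies an envelope of Devroye \cite{devroye} to $\tanh^{-1}\Theta_{1}$, and obtains acceptance probability at least $1-e^{-1}$ for all $d$ and $\rho$ \cite[Theorem 4]{power}.

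Later work on a different problem already allows one to do better. Since
\[
1+\rho\Theta_{1}=\frac{\nm{\Theta+\beta e_{1}}^{2}}{1+\beta^{2}},
\]
the law of $\Theta$ is the Poisson kernel-based distribution \cite{gm} with pole $-\beta e_{1}$. Sablica and Hornik \cite[Theorem 1]{sh} sample this law by drawing a chord through the pole in a uniform direction, and choosing an endpoint with probability proportional to the length of the opposite segment. The geometry goes back to Malmheden; see \cite{aks}. They do not discuss the MED, but their method and Power's decomposition together give a rejection-free MED sampler using $d$ Gaussian variates and one Bernoulli draw. We call this the \emph{chord sampler}, and take it as the benchmark.

The chord sampler jumps from one endpoint to the other as its inputs or its parameter vary. It is therefore not a change of variables, and differentiating it in $\rho$ gives biased gradients (Section \ref{sec:comments}). Theorem \ref{thm:main} replaces it by a bijection of the $d$ Gaussian variates alone, with the least possible Lipschitz constant.

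\section{A spherical representation}

We first turn the level sets of $\Lambda$ into spheres. For $z\neq0$, define
\begin{gather*}
r(z)=\sqrt{\nm{z}^{2}+s^{2}z_{1}^{2}}-sz_{1},\qquad S(z)=\frac{\sigma}{c}\left(z-s\,r(z)\,e_{1}\right),\\
\tau(z)=\frac{r(z)}{r(z)+sz_{1}}=1-\frac{sz_{1}}{\sqrt{\nm{z}^{2}+s^{2}z_{1}^{2}}}.
\end{gather*}
Note that $r(z)$ is the unique positive root of $r^{2}+2srz_{1}=\nm{z}^{2}$.

\begin{prop}\label{prop:S}
The map $S$ is an analytic diffeomorphism of $\R^{d}\setminus\{0\}$, with
\[
S^{-1}(y)=\frac{cy+s\nm{y}e_{1}}{\sigma},\qquad\nm{S(z)}=\sigma r(z),\qquad\Lambda(S(z))=\frac{\nm{z}^{2}}{2}.
\]
If $Z$ has density $\tau\phi_{d}$, then $S(Z)$ has density $f$.
\end{prop}

\begin{proof}
Let $\Phi(y)=(cy+s\nm{y}e_{1})/\sigma$. As $2cs=\rho\sigma^{2}$, we have $\nm{\Phi(y)}^{2}=2\Lambda(y)$. The equation $\Phi(y)=z$ says that $y=(\sigma/c)(z-sre_{1})$ with $r=\nm{y}/\sigma$. This value of $r$ is consistent exactly when $\nm{z-sre_{1}}=cr$, that is, when $r=r(z)$. Hence $S$ and $\Phi$ are mutually inverse. At $y=S(z)$ we have $y_{1}/\nm{y}=(z_{1}-sr)/(cr)$, and so
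\[
\det D\Phi(y)=\frac{c^{d}}{\sigma^{d}}\left(1+\beta\frac{y_{1}}{\nm{y}}\right)=\frac{c^{d-2}}{\sigma^{d}}\cdot\frac{r+sz_{1}}{r}=\frac{C_{d}(\rho)}{\tau(z)}.
\]
The density of $S(Z)$ at $y$ is thus $C_{d}(\rho)\phi_{d}(z)=f(y)$.
\end{proof}

On directions, $S$ is the central projection from the pole used in \cite[Lemma 1]{sh}. In the present notation the chord sampler draws $G\sim\mathcal{N}(0,I_{d})$, and returns $S(G)$ with probability $\tau(G)/2$ and $S(-G)$ otherwise. We need to produce the tilt $\tau$ without this random sign.

\section{An Archimedean change of coordinates}

Moving $G$ along the meridians of $\mathbb{S}^{d-1}$ would require inverting a distribution function whose complexity grows with $d$. We move it inside a two-dimensional sphere instead. On such a sphere the first coordinate is uniform, by Archimedes' theorem, and the relevant distribution function can be inverted by solving a quadratic.

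Let $d\geq3$. For $g\neq0$, put $b=g_{2}^{2}+g_{3}^{2}$, $R=\sqrt{g_{1}^{2}+b}$ and
\begin{equation}\label{eq:defs}
\begin{aligned}
h&=\sqrt{\nm{g}^{2}+s^{2}(g_{1}^{2}+b)}, & k&=h-sg_{1},\\
z_{1}&=g_{1}-\frac{sb}{2k}, & \lambda&=\sqrt{1+\frac{s(g_{1}+z_{1})}{2k}}.
\end{aligned}
\end{equation}
Here $k>0$ because $h>sR$, and \eqref{eq:ids} below shows that the last radicand is positive. Define
\[
F(g)=(z_{1},\lambda g_{2},\lambda g_{3},g_{4},\ldots,g_{d}).
\]

\begin{prop}\label{prop:F}
The map $F$ is an analytic diffeomorphism of $\R^{d}\setminus\{0\}$ with a closed-form inverse. It preserves $R$ and $\nm{g}$, and $r(F(g))=k$. If $G\sim\mathcal{N}(0,I_{d})$, then $F(G)$ has density $\tau\phi_{d}$.
\end{prop}

\begin{proof}
If $s=0$ then $F$ is the identity, so assume $s>0$. Substitution in \eqref{eq:defs} gives
\begin{equation}\label{eq:ids}
k^{2}+2skz_{1}=\nm{g}^{2},\qquad\lambda^{2}=\frac{k^{2}+2kh+\nm{g}^{2}}{4k^{2}},\qquad\lambda^{2}b=b+g_{1}^{2}-z_{1}^{2}.
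\end{equation}
By the third identity, $F$ preserves $R$ and $\nm{g}$. The first then gives $r(F(g))=k$.

Fix $R>0$ and $g_{4},\ldots,g_{d}$. This leaves a two-sphere of radius $R$, which $F$ maps into itself, and on which $\nm{g}$ and $h$ are constant. Longitude about the first axis is unchanged by $F$. The old and new heights are related by
\begin{equation}\label{eq:height}
\sqrt{\nm{g}^{2}+s^{2}z_{1}^{2}}-sz_{1}=h-sg_{1}.
\end{equation}
Each side decreases strictly from $h+sR$ to $h-sR$ as its variable runs through $[-R,R]$. So $g_{1}\mapsto z_{1}$ is an increasing bijection of $[-R,R]$, and differentiation of \eqref{eq:height} gives
\begin{equation}\label{eq:jac}
\frac{\mathrm{d}g_{1}}{\mathrm{d}z_{1}}=\tau(F(g)).
\end{equation}
Area on the two-sphere is a constant multiple of the product of the height and longitude measures. Therefore $F$ takes the uniform law on this sphere to $\tau$ times the uniform law. Conditionally on $R$ and $G_{4},\ldots,G_{d}$, the vector $G$ is uniform on this sphere, which proves the last assertion.

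Points with $R=0$ are fixed, so $F$ is a bijection. Given $z=F(g)$, we know $\nm{g}$, $R$, $h$ and $k=r(z)$, and hence $\lambda$ from \eqref{eq:ids}. Using $h^{2}=(k+sz_{1})^{2}+s^{2}(z_{2}^{2}+z_{3}^{2})$ and $sg_{1}=h-k$, we recover
\begin{equation}\label{eq:inv}
g=\left(z_{1}+\frac{s(z_{2}^{2}+z_{3}^{2})}{h+k+sz_{1}},\ \frac{z_{2}}{\lambda},\ \frac{z_{3}}{\lambda},\ z_{4},\ldots,z_{d}\right).
\end{equation}
All radicands and denominators in \eqref{eq:defs} and \eqref{eq:inv} are positive, so both maps are analytic.
\end{proof}

The sampling map for $d\geq3$ is $M=S\circ F$, namely
\begin{equation}\label{eq:M}
M(g)=\frac{\sigma}{c}\left(z_{1}-sk,\ \lambda g_{2},\ \lambda g_{3},\ g_{4},\ldots,g_{d}\right).
\end{equation}
For $d=2$ there is no two-sphere to work in, but the Poisson kernel is then the image of the uniform law under a M\"obius map. This is classical; see \cite{km}. It leads to
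\begin{equation}\label{eq:M2}
M(g)=\sqrt{\frac{\nm{g}}{\nm{g}-\rho g_{1}}}\,\left(\sigma^{2}(g_{1}-\rho\nm{g}),\ g_{2}\right).
\end{equation}
In both cases we set $M(0)=0$.

\begin{prop}\label{prop:plane}
For $d=2$, the map $M$ is an analytic diffeomorphism of $\R^{2}\setminus\{0\}$ with a closed-form inverse. It satisfies $\Lambda(M(g))=\nm{g}^{2}/2$, takes $\phi_{2}$ to $f$, and has $\nm{DM(g)}\leq\sigma L$ in operator norm.
\end{prop}

\begin{proof}
Identify $\R^{2}$ with $\mathbb{C}$, and write $g=\nm{g}\omega$ with $\omega=e^{i\theta}$. Put $k=|c-s\omega|$, so that $k^{2}=\sigma^{2}-2cs\cos\theta=\sigma^{2}(1-\rho\cos\theta)$. Then \eqref{eq:M2} reads
\[
M(g)=\sigma\nm{g}k\,\Theta,\qquad\Theta=\frac{c\omega-s}{c-s\omega}=\frac{\sigma^{2}(\cos\theta-\rho)+i\sin\theta}{k^{2}}.
\]
Hence $2\Lambda(M(g))=\sigma^{4}(1-\rho^{2})\nm{g}^{2}=\nm{g}^{2}$. This recovers $\nm{g}$ from $M(g)$, and $\omega=(c\Theta+s)/(c+s\Theta)$ recovers the direction.

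The map $\omega\mapsto\Theta$ is a diffeomorphism of the circle with angular derivative $k^{-2}$. In orthonormal polar frames, with $k'=\mathrm{d}k/\mathrm{d}\theta$,
\[
\sigma^{-1}DM=\begin{pmatrix}k&k'\\0&1/k\end{pmatrix}.
\]
Thus $\det DM=\sigma^{2}=1/C_{2}(\rho)$, and $M$ takes $\phi_{2}$ to $f$. Next, $L^{-2}\leq k^{2}\leq L^{2}$ and
\[
4(kk')^{2}=4c^{2}s^{2}\sin^{2}\theta=(L^{2}-k^{2})(k^{2}-L^{-2}).
\]
The singular values $\ell\geq1$ and $1/\ell$ of the displayed matrix therefore satisfy
\[
\ell^{2}+\ell^{-2}=k^{2}+k^{-2}+k'^{2}=\tfrac{3}{4}(k^{2}+k^{-2})+\tfrac{1}{4}(L^{2}+L^{-2})\leq L^{2}+L^{-2},
\]
whence $\ell\leq L$.
\end{proof}

\section{The Lipschitz estimate}

The map $F$ does not respect the full rotational symmetry about $e_{1}$. We now show that this costs nothing in the Lipschitz constant of $M$.

\begin{prop}\label{prop:lip}
For $d\geq3$ and $g\neq0$, we have $\nm{DM(g)}\leq\sigma L$.
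\end{prop}

\begin{proof}
Assume $s>0$, since otherwise $M$ is the identity. As $M$ is positively homogeneous of degree one, take $\nm{g}=1$. Let $q=\nm{(g_{4},\ldots,g_{d})}$, so that $R^{2}+q^{2}=1$. By continuity of $DM$, we may assume $b>0$, and also $q>0$ if $d\geq4$.

\smallskip
\emph{Step 1: coordinates.} Write $g_{1}=R\cos\theta$ with $0<\theta<\pi$, and set
\[
\varepsilon=\frac{sR}{h},\qquad m=\frac{k}{h}=1-\varepsilon\cos\theta,\qquad a=\frac{1}{h^{2}}=1-\varepsilon^{2},\qquad\delta=\frac{a}{m}-1.
\]
From $R\leq1$ and $|1-m|\leq\varepsilon$ we obtain
\begin{equation}\label{eq:ranges}
|\delta|\leq\varepsilon\leq\beta,\qquad\frac{1}{a}\leq c^{2},\qquad q^{2}=\frac{\beta^{2}-\varepsilon^{2}}{\beta^{2}a}.
\end{equation}
Also $k^{2}=m^{2}/a$ and $1-\delta^{2}=a(2m-a)/m^{2}$, so that
\begin{equation}\label{eq:sin}
\varepsilon^{2}\sin^{2}\theta=2m-a-m^{2}=\frac{m^{2}(\varepsilon^{2}-\delta^{2})}{a}.
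\end{equation}
Let $J=1/\tau(F(g))$. By \eqref{eq:ids},
\[
J=\frac{m^{2}+a}{2m^{2}},\qquad\lambda^{2}=\frac{m^{2}+2m+a}{4m^{2}}.
\]
Since $m^{2}+a\leq2m$ by \eqref{eq:sin}, it follows that $J\leq\lambda^{2}\leq1/m$.

As a function on $\R^{d}$, $h^{2}=c^{2}R^{2}+q^{2}$. This gives $\nm{\nabla h}^{2}=1+c^{2}\varepsilon^{2}$ and $\partial_{1}h=c^{2}g_{1}/h$. Therefore
\begin{equation}\label{eq:gradk}
\nm{\nabla k}^{2}=c^{2}(1+\varepsilon^{2}-2\varepsilon\cos\theta)=c^{2}(2m-a)=c^{2}(1-\delta^{2})k^{2}.
\end{equation}
The radial derivative of $k$ is $k$. The tangential part of $\nabla k$ thus has norm $\kappa$, where $\kappa^{2}=\nm{\nabla k}^{2}-k^{2}$.

Let $V$ be the span of $e_{1}$, $(0,g_{2},g_{3},0,\ldots,0)$ and $(0,0,0,g_{4},\ldots,g_{d})$. The scalars in \eqref{eq:defs} depend only on $g_{1}$, $b$ and $q$. Hence $DM(g)$ preserves $V$. On $V^{\perp}$ it acts by $\sigma\lambda/c$ in the $(g_{2},g_{3})$-plane, and by $\sigma/c$ in the remaining directions. Both factors are at most $\sigma L$, because $\lambda^{2}\leq1/(1-\beta)=cL$. It remains to bound $DM(g)$ on $V$.

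\smallskip
\emph{Step 2: the map $F$.} We claim that
\begin{equation}\label{eq:K}
\nm{DF(g)u}^{2}\leq K\nm{u}^{2}\quad\text{for }u\in V,\ u\perp g,\qquad K:=1+c^{2}(\beta+\delta^{2}).
\end{equation}
Write $R=\cos\gamma$ and $q=\sin\gamma$, so that the unit sphere of $V$ has metric $R^{2}\mathrm{d}\theta^{2}+\mathrm{d}\gamma^{2}$. The map $F$ keeps $\gamma$ and sends $\theta$ to $\tilde{\theta}$, where
\[
\cos\tilde{\theta}=\cos\theta-\frac{\varepsilon\sin^{2}\theta}{2m},\qquad\sin\tilde{\theta}=\lambda\sin\theta.
\]
In orthonormal frames its derivative is $(\xi,\zeta)\mapsto(p\xi+w\zeta,\zeta)$, with $p=\partial_{\theta}\tilde{\theta}$ and $w=R\,\partial_{\gamma}\tilde{\theta}$. When $d=3$, the component $\zeta$ is absent and we put $w=0$. Set $t=\delta/\beta\in[-1,1]$.

By \eqref{eq:jac}, $p=J/\lambda$. Hence
\[
p^{2}\leq J=\frac{1}{2}\left(1+\frac{(1+\delta)^{2}}{a}\right)\leq\frac{1+c^{2}(1+\delta)^{2}}{2}.
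\]
Using $1=c^{2}(1-\beta^{2})$, we deduce that
\begin{equation}\label{eq:p}
K-p^{2}\geq\frac{c^{2}}{2}(\beta-\delta)(2-\beta-\delta)\geq\frac{c^{2}\beta}{2}(1-t)^{2}.
\end{equation}
Next, $\partial_{\varepsilon}\tilde{\theta}=\sin\theta/(2m^{2}\lambda)$ and $R\,\mathrm{d}\varepsilon/\mathrm{d}\gamma=-q\varepsilon a$. By \eqref{eq:sin} and $4m^{2}\lambda^{2}=m(m+3+\delta)$,
\[
w^{2}=\frac{q^{2}a^{2}\varepsilon^{2}\sin^{2}\theta}{4m^{4}\lambda^{2}}=\frac{1+\delta}{m+3+\delta}\,q^{2}(\varepsilon^{2}-\delta^{2}).
\]
The last fraction is at most $1/2$. So \eqref{eq:ranges} and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:w}
w^{2}\leq\frac{c^{2}(\beta^{2}-\varepsilon^{2})(\varepsilon^{2}-\delta^{2})}{2\beta^{2}}\leq\frac{c^{2}\beta^{2}}{8}(1-t^{2})^{2}.
\end{equation}
Finally,
\begin{equation}\label{eq:ratio}
\frac{K-1}{K}=\frac{\beta(1+\beta t^{2})}{1+\beta-\beta^{2}(1-t^{2})}\geq\beta\,\frac{1+\beta t^{2}}{1+\beta}\geq\beta\,\frac{1+t^{2}}{2}\geq\frac{\beta}{4}(1+t)^{2}.
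\end{equation}
Multiplying \eqref{eq:p} by \eqref{eq:ratio} and comparing with \eqref{eq:w} yields $p^{2}/K+w^{2}/(K-1)\leq1$. By Cauchy--Schwarz, $(p\xi+w\zeta)^{2}\leq K\xi^{2}+(K-1)\zeta^{2}$. This proves \eqref{eq:K}.

\smallskip
\emph{Step 3: the direction of $M$.} We have $M=\sigma k\Theta$, where $\Theta=(F/k-se_{1})/c$ is a unit vector and is homogeneous of degree zero. For $u\in V$ with $u\perp g$,
\[
ck\,D\Theta(g)u=DF(g)u-\frac{\ip{\nabla k}{u}}{k}F(g).
\]
The two terms are orthogonal and $\nm{F(g)}=1$, because $F$ preserves the norm. By \eqref{eq:gradk} and \eqref{eq:K},
\begin{equation}\label{eq:dir}
k^{2}\nm{D\Theta(g)u}^{2}\leq\frac{K+c^{2}(1-\delta^{2})-1}{c^{2}}\nm{u}^{2}=(1+\beta)\nm{u}^{2}.
\end{equation}

\smallskip
\emph{Step 4: the radius of $M$.} By \eqref{eq:gradk},
\[
\kappa^{2}+\beta k^{2}=c^{2}(2m-a)-(1-\beta)\frac{m^{2}}{a}.
\]
For fixed $\varepsilon$ the right side increases with $m$ on $[1-\varepsilon,1+\varepsilon]$, since $(1-\beta)m/a\leq1\leq c^{2}$ there. At $m=1+\varepsilon$ it equals
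\[
c^{2}(1+\varepsilon)^{2}-(1-\beta)\frac{1+\varepsilon}{1-\varepsilon}.
\]
This increases with $\varepsilon$ on $[0,\beta]$, since $c^{2}(1-\varepsilon^{2})(1-\varepsilon)\geq1-\beta$. Its value at $\varepsilon=\beta$ is $L^{2}-(1+\beta)=\beta L^{2}$. Thus $k^{2}/L^{2}+\kappa^{2}/(\beta L^{2})\leq1$.

A general vector of $V$ is $\alpha g+u$ with $u\perp g$. Since $D\Theta(g)u\perp\Theta$, \eqref{eq:dir} and Cauchy--Schwarz give
\begin{align*}
\sigma^{-2}\nm{DM(g)(\alpha g+u)}^{2}&\leq\left(|\alpha|k+\kappa\nm{u}\right)^{2}+(1+\beta)\nm{u}^{2}\\
&\leq L^{2}\alpha^{2}+\beta L^{2}\nm{u}^{2}+(1+\beta)\nm{u}^{2}\\
&=L^{2}\left(\alpha^{2}+\nm{u}^{2}\right).\qedhere
\end{align*}
\end{proof}

\section{Optimal efficiency}

The complete sampler is as follows. Its first step is needed only once for each set of parameters.
\begin{enumerate}
\item Find $A$ satisfying \eqref{eq:A}, and compute $\sigma,c,s$ from \eqref{eq:const}.
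\item Draw $G\sim\mathcal{N}(0,I_{d})$.
\item Compute $Y=M(G)$, from \eqref{eq:defs} and \eqref{eq:M} if $d\geq3$, or from \eqref{eq:M2} if $d=2$.
\item Return $X=\mu+AY$.
\end{enumerate}

\begin{thm}\label{thm:main}
For every $d\geq2$ and $0\leq\rho<1$, the output $X$ has law $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$. Every draw is accepted, and no randomness other than $G$ is used. Computing $Y$ takes two square roots and $O(d)$ arithmetic operations, uniformly in $\rho$ and $G\neq0$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] The map $M$ is a homeomorphism of $\R^{d}$ with a closed-form inverse. For $g\neq0$ it is jointly analytic in $(\rho,g)$, and
\[
\Lambda(M(g))=\tfrac{1}{2}\nm{g}^{2},\qquad|\det DM(g)|=1/C_{d}(\rho).
\]
\item[(ii)] The Lipschitz constant of $M$ is exactly $(1-\rho)^{-1/2}$.
\item[(iii)] The number of variates and the Lipschitz constant are both optimal. If $H:\R^{n}\to\R^{d}$ is $\ell$-Lipschitz and takes $\phi_{n}$ to $f$, then $n\geq d$ and $\ell\geq(1-\rho)^{-1/2}$.
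\end{enumerate}
\end{thm}

\begin{proof}
Exactness, invertibility away from the origin and the identity for $\Lambda$ come from Propositions \ref{prop:S} and \ref{prop:F} when $d\geq3$, and from Proposition \ref{prop:plane} when $d=2$. The operation count can be read from the formulas. Homogeneity gives continuity of $M$ and $M^{-1}$ at the origin. Joint analyticity holds because every radicand and denominator in the formulas is positive. The Jacobian is determined by $\phi_{d}(g)=f(M(g))|\det DM(g)|$. This proves (i).

For (iii), a Lipschitz image of $\R^{n}$ is Lebesgue-null in $\R^{d}$ when $n<d$, so $n\geq d$. If $t>1-\rho$, then $2\Lambda(y)\leq t\nm{y}^{2}$ on an open cone around $-e_{1}$, and therefore $\E\exp(t\nm{Y}^{2}/2)=\infty$. On the other hand, $\nm{H(x)}\leq\nm{H(0)}+\ell\nm{x}$ shows that this expectation is finite for $t<\ell^{-2}$. Hence $\ell^{-2}\leq1-\rho$.

For (ii), integrate the bounds of Propositions \ref{prop:plane} and \ref{prop:lip} along segments which avoid the origin, and extend to all pairs of points by continuity. This shows that $M$ is Lipschitz with constant $\sigma L=(1-\rho)^{-1/2}$. By (iii), no smaller constant is possible.
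\end{proof}

\section{Comments and outlook}\label{sec:comments}

\begin{enumerate}
\item The sampler can be differentiated in $\rho$. The function $\nm{\partial_{\rho}M(g)}$ is continuous and homogeneous of degree one, and for $d\geq3$ it depends on $g$ only through $g_{1},g_{2},g_{3}$ and $q$. It is therefore at most $B\nm{g}$, with $B$ independent of $d$ and locally uniform in $\rho$. For any $C^{1}$ function $\varphi$ whose gradient has polynomial growth, dominated convergence gives
\[
\frac{\mathrm{d}}{\mathrm{d}\rho}\,\E\,\varphi(Y)=\E\ip{\nabla\varphi(M(G))}{\partial_{\rho}M(G)}.
\]
The analogous formula fails for the chord sampler. At $\rho=0$, differentiating the first coordinate of $S(\pm G)$ gives $-\nm{G}/2$, whereas the derivative of $\E Y_{1}$ is $-\frac{1}{2}\E[\nm{G}G_{1}^{2}]=-\frac{d+1}{2d}\E\nm{G}$.

\item By part (i) of the theorem, $M$ takes any spherical density $\eta(\nm{g}^{2})$ to the density $C_{d}(\rho)\,\eta(2\Lambda(y))$. The same formula thus samples Student and other analogues of the MED from their spherical counterparts. Also, $\omega\mapsto M(\omega)/\nm{M(\omega)}$ is an algebraic diffeomorphism of $\mathbb{S}^{d-1}$ which takes the uniform law to the Poisson kernel with pole $-\beta e_{1}$. Every $\beta\in[0,1)$ occurs, so the Bernoulli draw of \cite{sh} can be dispensed with in all dimensions.

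\item The mere existence of a map with the constant in (ii) is a consequence of known theory. One can check that $\Lambda$ is $(1-\rho)$-strongly convex, and Caffarelli's contraction theorem \cite{caffarelli} then gives the same bound for the optimal transport map from $\phi_{d}$ to $f$. That map is specified as the solution of a Monge--Amp\`ere equation. The contribution here is that the bound is attained by a formula with two square roots. We do not claim that $M$ minimises a transport cost, and we do not know whether the bound can be attained by a closed-form bijection which commutes with all rotations about $e_{1}$ in every dimension.
\end{enumerate}

\end{document}
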